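\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[algo2e, ruled, vlined]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newenvironment{reminder}[1]{\bigskip\noindent{\bf Reminder of #1.}\em}{\smallskip}
\newenvironment{proofof}[1]{\begin{proof}[{\textit{Proof of #1}}]}{\end{proof}}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Contraction Principle for Private Selection}
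\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The exponential mechanism privately selects one of $m$ candidates with suboptimality proportional to $\log m$. When the candidates are unit vectors and every record contributes a linear score of norm at most one, Gaussian noise reduces this to $\sqrt{\log m}$. We show that the improvement requires neither linearity, nor convexity, nor smoothness.

Let $T\subset\R^d$ be a set of $m$ candidates with Gaussian width $w(T)$. Suppose that replacing a record changes the scores by a function that is $1$-Lipschitz in some seminorm of Gaussian mean at most $M$, where the seminorm may depend on the records. We give an $(\eps,\delta)$-differentially private algorithm with expected suboptimality $O\big((\log\log m)^2\, w(T)\, M\sqrt{\log(1/\delta)}/\eps\big)$. As a consequence, \emph{non-convex} Lipschitz generalized linear losses with bounded features can be globally minimized over the unit ball with excess empirical risk $\widetilde O(\sqrt d/\eps n)$. This is the optimal rate for convex losses, and it improves on the $\widetilde O(d/\eps n)$ of the exponential mechanism.

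Finally, for arbitrary real-valued scores of sensitivity one over a finite set of datasets, we bound the suboptimality by the difficulty of predicting score changes online for $O(\log m/\eps\delta)$ rounds. Our algorithms are not computationally efficient.
\end{abstract}

\section{Introduction}

Many private computations end by choosing one solution out of many. Each candidate $h$ in a set $T$ of size $m$ has a score $s_D(h)$ that depends on a dataset $D$. Subject to differential privacy (DP)~\cite{DMNS06}, we want a candidate with small
\[
\Gap(h):=\max_{h'\in T}s_D(h')-s_D(h).
\]
If one record moves each score by at most one, the exponential mechanism~\cite{MT07} achieves gap $O(\log m/\eps)$, and this is optimal in general. Cohen, Lyu, Nelson, Sarl\'os and Stemmer~\cite{CLNSS23}, building on~\cite{LT19,PS22}, derived better bounds for two kinds of structured scores. In one, a record changes the scores by a small total amount. In the other, few candidates are close to the best. They also showed, for several tasks, that confidence $1-\beta$ costs only an additive $\log(1/\beta)/\eps$. This leaves the question of which other structure in the scores can be exploited.

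Linear scores are a classical example. Let $T\subset\R^d$, and let a record $x$ with $\|x\|\le1$ contribute $\ip{x}{h}$. Adding Gaussian noise to the sum of the records gives expected gap $O(w(T)\sqrt{\log(1/\delta)}/\eps)$, where
\[
w(T):=\Ex\max_{h\in T}\ip{g}{h},\qquad g\sim N(0,I_d),
\]
is the Gaussian width. For unit vectors $w(T)\le\sqrt{2\ln m}$, a quadratic improvement.

Now let a record contribute $\phi(\ip{x}{h})$, for an arbitrary $1$-Lipschitz function $\phi$ that is part of the record. In statistics this costs nothing, by the contraction principle for Rademacher averages~\cite{LT91}. In privacy, the Gaussian argument breaks down completely. We prove that a contraction principle holds nonetheless, and for a much wider family of scores.

\begin{definition}[Gaussian sensitivity]\label{def:sens}
Let $T\subseteq\R^d$ and $M,L>0$. A function $v:T\to\R$ is \emph{$(M,L)$-regular} if there is a seminorm $N$ on $\R^d$ such that
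\[
|v(h)-v(h')|\le N(h-h')\ \text{ for all } h,h'\in T,\qquad \Ex N(g)\le M,\qquad N(z)\le L\|z\|\ \text{ for all } z.
\]
The scores have \emph{Gaussian sensitivity $(M,L)$} if $s_{D'}-s_D$ is $(M,L)$-regular for all neighboring $D,D'$.
\end{definition}

The seminorm may depend on the pair $D,D'$, and the algorithm does not know it. Nothing is assumed about $s_D$ itself. One can always take $L\le\sqrt{\pi/2}\,M$. Here are three examples, with $\|x\|,\|x_i\|\le 1$.
\begin{itemize}
\item $\phi(\ip{x}{h})$, with $\phi$ $1$-Lipschitz, is $(1,1)$-regular.
\item $\phi(\ip{x_1}{h},\dots,\ip{x_k}{h})$, with $\phi$ $1$-Lipschitz in $\ell_\infty$, is $(\sqrt{2\ln 2k},1)$-regular.
\item A $1$-Lipschitz function of a rank-$r$ orthogonal projection of $h$ is $(\sqrt r,1)$-regular.
\end{itemize}
Throughout, $\|\cdot\|$ is the Euclidean norm, neighboring datasets differ in one record, $\eps\in(0,1]$, $\delta\in(0,1/2]$ and $m\ge2$. We write $R$ for the diameter of $T$.

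Our mechanism is Algorithm~\ref{algo:cascade}. It runs a short sequence of exponential mechanisms, halving the temperature each time. Every round except the last samples a center $y_j\in\R^d$ and penalizes candidates by their squared distance to it. A center is scored by the value $\Phi_{j+1}$ of the remaining rounds.

\begin{algorithm2e}[h]
\LinesNumbered
\DontPrintSemicolon
\caption{The Cascade Mechanism}
\label{algo:cascade}
\KwIn{Scores $s:T\to\R$. Parameters $\tau_0,\lambda>0$ and an integer $J\ge1$.}
\SetKwProg{Init}{define}{:}{}
\Init{}{
$\tau_j=2^{-j}\tau_0$, \quad $\sigma_j=\tau_j/\lambda$, \quad $c_j=(2\pi\sigma_j^2)^{-d/2}$, \quad $q_{j,y}(h)=\frac{\tau_j}{2\sigma_j^2}\|h-y\|^2$\;
$\Phi_J(f)=\tau_J\ln\sum_{h\in T}e^{f(h)/\tau_J}$ \quad for $f:T\to\R$\;
$\Phi_j(f)=\tau_j\ln\int_{\R^d}c_j\,e^{\Phi_{j+1}(f-q_{j,y})/\tau_j}\,dy$ \quad for $j=J-1,\dots,0$\;
}
$s_0\gets s$\;
\For{$j=0,\dots,J-1$}{
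Sample $y_j$ from the density $y\mapsto c_j\,e^{(\Phi_{j+1}(s_j-q_{j,y})-\Phi_j(s_j))/\tau_j}$\;
$s_{j+1}\gets s_j-q_{j,y_j}$\;
}
\KwRet{$h\in T$ with probability $e^{(s_J(h)-\Phi_J(s_J))/\tau_J}$}
\end{algorithm2e}

\paragraph*{Meta Theorems.} We state privacy and utility separately, and then combine them. Below, $C_0$ is the absolute constant of Fact~\ref{fact:talagrand}.

\begin{theorem}[Privacy guarantee]\label{theo:privacy}
Suppose the scores have Gaussian sensitivity $(M,L)$. If
\[
\tau_0\ge\frac{6LR}{\eps}\qquad\text{and}\qquad\lambda\ge\frac{24C_0J\big(M+L\sqrt{\ln(e/\delta)}\big)}{\eps},
\]
then Algorithm~\ref{algo:cascade}, run on $s_D$, is $(\eps,\delta)$-DP.
\end{theorem}

\begin{theorem}[Utility guarantee]\label{theo:utility}
Let $G=J\lambda\,w(T)+\tau_J\ln m$. For any scores and any $\beta\in(0,1)$, the output of Algorithm~\ref{algo:cascade} satisfies $\Ex\,\Gap(h)\le G$ and $\Pr[\Gap(h)>G+\tau_0\ln(1/\beta)]\le\beta$.
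\end{theorem}

\begin{theorem}[Contraction principle]\label{theo:main}
Let $T\subset\R^d$ have $m$ elements and let $J=\max\{1,\lceil\log_2\ln m\rceil\}$. For scores of Gaussian sensitivity $(M,L)$, there is an $(\eps,\delta)$-DP algorithm whose expected gap is at most
\[
G=O\left(J^2\cdot\frac{w(T)\big(M+L\sqrt{\log(1/\delta)}\big)}{\eps}\right).
\]
For every $\beta\in(0,1)$, its gap is at most $G+6LR\ln(1/\beta)/\eps$ with probability at least $1-\beta$.
\end{theorem}

For sums of scores $\phi(\ip xh)$, this is the bound for linear scores times $O((\log\log m)^2)$. At the other extreme, arbitrary sensitivity-$1$ scores fit the theorem with $T=\{e_1,\dots,e_m\}$ and $N=2\|\cdot\|_\infty$. Then $w(T)$ and $M$ are both $O(\sqrt{\log m})$, and their product is the $\log m$ of the exponential mechanism.

\begin{remark}
The correction step of~\cite{CLNSS23} turns the bound for $\beta=\delta$ into one that holds with probability one: output an exact maximizer whenever the bound fails. The resulting algorithm is $(\eps,5\delta)$-DP.
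\end{remark}

Both terms of $G$ are needed in the worst case.

\begin{theorem}\label{theo:lower}
Let $1\le r\le d$ be integers and $\delta\le\eps/100$. There are a set $T$ in the unit ball of $\R^d$ with $\ln|T|\le d$, and scores of Gaussian sensitivity $(2\sqrt r,2)$, such that every $(\eps,\delta)$-DP algorithm has, on some dataset, expected gap $\Omega\big(\sqrt d\,\big(\sqrt r+\sqrt{\min\{d,\ln(\eps/\delta)\}}\big)/\eps\big)$.
\end{theorem}

Since $w(T)\le\sqrt d$, this matches Theorem~\ref{theo:main} up to a factor $O(\log^2 2d)$ when $e^{-d}\le\delta\le\eps^2/100$.

\paragraph*{Proof intuition.} A random linear term cannot hide a nonlinear score. Let $T$ be a fine grid in $[-1,1]$, and compare the scores $0$ and $-|h-a|$. With a random slope added, the first is always maximized at an endpoint. The second is maximized at the private point $a$ whenever the slope lies in $(-1,1)$. The noise would therefore need scale about $1/\delta$.

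An exponential mechanism at temperature $\tau$, on the other hand, hides any change $v$ that \emph{fluctuates} by at most about $\eps\tau$ under its own output distribution. We show that $y_j$ behaves like a noisy observation of the final output: $h-y_j$ is subgaussian with scale $\sigma_j$, whatever the scores are (Lemma~\ref{lemma:subgaussian}). The distance $\|h-y_j\|$ may be as large as $\sigma_j\sqrt d$, but a regular function $v(h)$ is determined by $y_j$ up to about $M\sigma_j$. This lets the next round run at half the temperature. Each round costs $\lambda w(T)$ in utility, \emph{regardless of its temperature}. After $\log\log m$ rounds the temperature is low enough to choose among all $m$ candidates almost for free.

\subsection{Relation to Prior Work}

\paragraph{Convex losses.} For convex Lipschitz losses on the unit ball, the optimal excess empirical risk is $\widetilde\Theta(\sqrt d/\eps n)$~\cite{BST14}. Bounds in terms of Gaussian width appear in~\cite{TTZ14}, and the optimal rates for convex generalized linear models in~\cite{SSTT21,ABGMU22}. The analyses of noisy gradient descent and of objective perturbation~\cite{CMS11,KST12} that achieve such rates use convexity. Closest to ours is the work of Gopi, Lee and Liu~\cite{GLL22}. They show that a \emph{regularized} exponential mechanism is optimal for convex losses, because Lipschitz functions concentrate under strongly log-concave measures. We also derive privacy from concentration, but we have to create the concentration, since our output distributions can have many modes.

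\paragraph{Non-convex losses.} For general Lipschitz losses, the rate $\widetilde\Theta(d/\eps n)$ of the exponential mechanism is optimal~\cite{GLOT23}; this is the case $M=\sqrt d$. Objective perturbation has been extended to non-convex losses on discrete domains~\cite{NRVW20}, with the aim of oracle efficiency. For non-convex generalized linear losses, better rates are known for finding \emph{stationary points}~\cite{SSTT21,ABGGMU23}. Scores of small norm in a reproducing kernel Hilbert space can be hidden by a Gaussian process~\cite{HRW13}, which is again the linear case. For the global optimum with an arbitrary Lipschitz link, we know of no earlier bound better than that of the exponential mechanism, possibly after a random projection.

\paragraph{Techniques.} The recursion defining $\Phi_j$ has the form of the Parisi recursion for Ruelle's cascades in spin glass theory~\cite{Rue87,Pan13}. Quadratic penalties around random centers come from stochastic localization~\cite{Eld13} and the proximal sampler~\cite{LST21}, where the temperature is fixed. Our utility bound rests on the McMullen--Vitale inequality for the Wills functional~\cite{McM91,Vit96}. What is new is the use of such a cascade as a private mechanism, and its privacy analysis.

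\subsection{Applications}

Section~\ref{sec:erm} applies Theorem~\ref{theo:main} to non-convex risk minimization. Section~\ref{sec:online-intro} describes a separate result for scores with no Euclidean structure. All the results concern accuracy only. We make no claim about running time, and the optimization problems below are computationally hard even without privacy.

\subsection{Non-Convex Risk Minimization}\label{sec:erm}

Given records $z_1,\dots,z_n$, the empirical risk of $h$ is $\frac1n\sum_i\ell(h;z_i)$. Excess risk is measured against the best $h$ in a parameter set $\calH$, which need not be convex.

\begin{theorem}\label{theo:erm}
Let $\calH\subset\R^d$ be compact, and let $\ell(\cdot;z)$ be $(M,L)$-regular on $\calH$ for every record $z$. There is an $(\eps,\delta)$-DP algorithm that outputs $h\in\calH$ with expected excess empirical risk
\[
O\left(\log^2(2n)\cdot\frac{w(\calH)\big(M+L\sqrt{\log(1/\delta)}\big)}{\eps n}\right).
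\]
\end{theorem}

\subsubsection{Generalized Linear Models}

Here $\ell(h;(x,b))=\phi_b(\ip xh)$, where $\|x\|\le1$ and each $\phi_b$ is $1$-Lipschitz. Up to scaling, this covers the ramp and sigmoid losses, truncated losses for robust regression, and fitting a ReLU in absolute error. On the unit ball, Theorem~\ref{theo:erm} gives excess empirical risk $\widetilde O(\sqrt d/\eps n)$. Over $k$-sparse unit vectors, $\sqrt d$ becomes $\sqrt{k\log(ed/k)}$. For the population risk we obtain the following.

\begin{theorem}\label{theo:glm}
Let the records be i.i.d., let the loss be as above, and let $\calH$ be the unit ball of $\R^d$. There are $(\eps,\delta)$-DP algorithms with the following expected excess population risk.
\begin{itemize}
\item $O\Big(\frac1{\sqrt n}+\log^2(2n)\frac{\sqrt{d\log(1/\delta)}}{\eps n}\Big)$, with output in $\calH$.
\item $O\Big(\log^2(2n)\sqrt{\frac{\log(1/\delta)}{\eps n}}\Big)$ if $\eps n\ge1$, with output in $\R^d$ but possibly outside $\calH$.
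\end{itemize}
\end{theorem}

Up to logarithmic factors these are the optimal rates for \emph{convex} Lipschitz links~\cite{ABGMU22}. So convexity has no bearing on the minimax rate of this problem, up to such factors. For constant $\eps$, the privacy term in the first bound falls to the sampling error at $n=\widetilde O(d)$, whereas the bound of the exponential mechanism requires $n\ge d^2$.

\subsubsection{Neural Networks and Clustering}

\begin{corollary}\label{cor:nets}
Suppose all data points $x$ lie in the unit ball of $\R^d$. The following can be achieved with $(\eps,\delta)$-DP.
\begin{itemize}
\item Consider the networks $x\mapsto\sum_{i\le k}a_i\,\rho(\ip x{u_i})$ with $\|a\|_1\le1$ and $\|u_i\|\le1$, where $\rho$ is $1$-Lipschitz and $\rho(0)=0$. For any loss that is $1$-Lipschitz in the prediction, one can train both layers to expected excess empirical risk $O\big(\log^2(2n)\,k\sqrt{(d+\log k)\log(k/\delta)}/\eps n\big)$.
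\item One can find $k$ centers whose expected $k$-means cost is at most the optimum plus $O\big(\log^2(2n)\,k\sqrt{d\log(k/\delta)}/\eps\big)$, with no multiplicative error.
\end{itemize}
\end{corollary}

In both cases the exponential mechanism has $kd$ in place of $k\sqrt d$.

\subsection{Private Selection from Online Prediction}\label{sec:online-intro}

Some structured scores have no useful Euclidean embedding. Our last result treats arbitrary real-valued scores, at the price of a worse dependence on $\delta$. Let
\[
K=\{s_{D'}-s_D:\ D,D'\text{ neighbors}\}\subseteq[-1,1]^T.
\]
A \emph{predictor} is a map $E$ from finite sequences in $K$ to $\R$. Let $\calN(\alpha,t)$ be the smallest size of a set of predictors with the following property: for all $h\in T$ and $v_1,\dots,v_t\in K$, some $E$ in the set has $|E(v_1,\dots,v_i)-v_i(h)|\le\alpha$ for every $i\le t$.

\begin{theorem}\label{theo:online}
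Suppose there are finitely many datasets and the scores have sensitivity $1$. Let $t=\lceil800\ln(2m)/\eps\delta\rceil$ and $\alpha\ge0$. There is an $(\eps,\delta)$-DP algorithm whose gap is, with probability one, at most
\[
\frac8\eps\ln\big(2t\,\calN(\alpha,t)\big)+\alpha t.
\]
\end{theorem}

For $\alpha\in(0,1]$ one has $\calN(\alpha,t)\le(2et/\alpha)^{\mathrm{fat}_\alpha}$, where $\mathrm{fat}_\alpha$ is the sequential fat-shattering dimension of the functions $v\mapsto v(h)$~\cite{RST10}. Hence, for fixed $\eps$ and $\delta$, the gap is $o(\log m)$ whenever the candidates come from a class with finite $\mathrm{fat}_\alpha$ at every scale. If $\calN(1/t,t)\le t^{O(k)}$, the gap is $O\big(\frac k\eps\log\frac{\log 2m}{\eps\delta}\big)$, whatever the number of records. By~\cite{BPS09}, this includes counting the errors of binary classifiers from a class of Littlestone dimension $k$.

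That online learnability implies private PAC learnability of binary classes is due to~\cite{BLM20}, with quantitative improvements in~\cite{GGKM21,Lyu25} and a nearly linear bound in~\cite{MY26}. Golowich~\cite{Gol21} treats regression under a growth condition on $\mathrm{fat}_\alpha$. Theorem~\ref{theo:online} needs no growth condition, but unlike those results it depends on $m$. When $\mathrm{fat}_\alpha$ grows polynomially in $1/\alpha$, its bound is also polynomial in $1/\delta$. Theorem~\ref{theo:main} avoids this for regular scores, and we do not know whether it can be avoided in general.

\section{Proof of the Meta Theorems}

\subsection{Preliminaries}

We use two known facts about Gaussian processes.

\begin{fact}[\cite{McM91,Vit96}]\label{fact:vitale}
For every finite $A\subset\R^d$, we have $\Ex\exp\big(\max_{a\in A}\{\ip ga-\|a\|^2/2\}\big)\le e^{w(A)}$.
\end{fact}

\begin{fact}[Talagrand's comparison theorem; see \cite{Tal14} and {\cite[Section 8.6]{Ver18}}]\label{fact:talagrand}
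There is an absolute constant $C_0$ with the following property. Let $Z$ be a random vector with $\Ex e^{\ip zZ}\le e^{\|z\|^2/2}$ for all $z\in\R^d$, and let $N$ be a seminorm with $N(z)\le L\|z\|$ for all $z$. Then for all $p\ge1$,
\[
\big(\Ex N(Z)^p\big)^{1/p}\le C_0\big(\Ex N(g)+L\sqrt p\big).
\]
\end{fact}

Fact~\ref{fact:talagrand} is the moment form of the comparison theorem, applied to $N(Z)=\sup_{x\in B}\ip xZ$, where $B$ is a symmetric set of radius at most $L$. It is elementary when $N(z)=|\ip xz|$.

By backward induction on $j$, each $\Phi_j$ is monotone and satisfies $\Phi_j(f+c)=\Phi_j(f)+c$ for constants $c$. The next lemma shows that $\Phi_j$ is finite, so the algorithm is well defined.

\begin{lemma}\label{lemma:range}
For all $0\le j\le J$ and $f:T\to\R$,
\[
\max f\le\Phi_j(f)\le\max f+(J-j)\lambda\,w(T)+\tau_J\ln m.
\]
\end{lemma}

\begin{proof}
The case $j=J$ is immediate. Assume the claim for $j+1$, and let $h^*$ maximize $f$. Then $\Phi_{j+1}(f-q_{j,y})\ge f(h^*)-q_{j,y}(h^*)$. Since $\int c_je^{-q_{j,y}(h^*)/\tau_j}dy=1$, the lower bound follows.

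For the upper bound, use $\max(f-q_{j,y})\le\max f-\min_hq_{j,y}(h)$. The substitution $y=\sigma_jg$ and Fact~\ref{fact:vitale} give
\[
\int c_j\max_{h\in T}e^{-\|h-y\|^2/2\sigma_j^2}\,dy=\Ex\exp\Big(\max_{h\in T}\Big\{\frac{\ip gh}{\sigma_j}-\frac{\|h\|^2}{2\sigma_j^2}\Big\}\Big)\le e^{w(T)/\sigma_j}.
\]
Thus round $j$ adds at most $\tau_jw(T)/\sigma_j=\lambda w(T)$.
\end{proof}

Let $\calF_j$ be the $\sigma$-field generated by $y_0,\dots,y_{j-1}$, so that $s_j$ is $\calF_j$-measurable. As before, $h$ denotes the output.

\begin{lemma}\label{lemma:moment}
For all $0\le j\le J$, all $\tau\ge\tau_j$ and every $\calF_j$-measurable $F:T\to\R$,
\[
\Ex\big[e^{F(h)/\tau}\mid\calF_j\big]\le e^{(\Phi_j(s_j+F)-\Phi_j(s_j))/\tau}.
\]
\end{lemma}

\begin{proof}
By concavity of $x\mapsto x^{\tau_j/\tau}$, it suffices to treat $\tau=\tau_j$. For $j=J$ the two sides are then equal. For $j<J$, apply the claim for $j+1$ with $\tau=\tau_j\ge\tau_{j+1}$, and integrate against the density of $y_j$. The terms $\Phi_{j+1}(s_j-q_{j,y})$ cancel, leaving
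\[
\Ex\big[e^{F(h)/\tau_j}\mid\calF_j\big]\le\int c_j\,e^{(\Phi_{j+1}(s_j-q_{j,y}+F)-\Phi_j(s_j))/\tau_j}\,dy=e^{(\Phi_j(s_j+F)-\Phi_j(s_j))/\tau_j}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{theo:utility}}

\begin{proof}
Apply Lemma~\ref{lemma:moment} with $j=0$, $\tau=\tau_0$ and $F=\Gap$. Then $s+F$ is the constant $\max s$, so Lemma~\ref{lemma:range} gives $\Phi_0(s+F)-\Phi_0(s)\le G$. Hence $\Ex e^{\Gap(h)/\tau_0}\le e^{G/\tau_0}$. The two claims follow from Jensen's and Markov's inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:privacy}}

\subsubsection{The Output Is Close to Every Center}

If all temperatures were equal, $y_j$ would be exactly $h$ plus Gaussian noise. With decreasing temperatures this is false, but the Gaussian moment bound survives.

\begin{lemma}\label{lemma:subgaussian}
For any input scores, any $0\le j<J$ and any $z\in\R^d$, we have $\Ex\,e^{\ip z{h-y_j}/\sigma_j}\le e^{\|z\|^2/2}$.
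\end{lemma}

\begin{proof}
Let $F_y(h)=\tau_j\ip z{h-y}/\sigma_j$. Apply Lemma~\ref{lemma:moment} at level $j+1$ with $F=F_{y_j}$ and $\tau=\tau_j$, and integrate against the density of $y_j$:
\[
\Ex\big[e^{\ip z{h-y_j}/\sigma_j}\mid\calF_j\big]\le\int c_j\,e^{(\Phi_{j+1}(s_j-q_{j,y}+F_y)-\Phi_j(s_j))/\tau_j}\,dy.
\]
Completing the square gives $-q_{j,y}+F_y=-q_{j,\,y+\sigma_jz}+\tau_j\|z\|^2/2$. The constant comes out of $\Phi_{j+1}$. So the integrand is $e^{\|z\|^2/2}$ times the density of $y_j$ at the point $y+\sigma_jz$, and the integral equals $e^{\|z\|^2/2}$.
\end{proof}

\subsubsection{Differentiating the Transcript}

Fix neighbors $D,D'$. Let $v=s_{D'}-s_D$, and let $N$ be its seminorm from Definition~\ref{def:sens}. For $u\in[0,1]$, run the algorithm on $s_D+uv$. Write $P_u$ for the law of the transcript $(y_0,\dots,y_{J-1},h)$, and also for its density. Write $\Ex_u$ and $\|\cdot\|_p$ for expectation and $L^p$ norm under $P_u$.

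With $s^u_j=s_D+uv-\sum_{i<j}q_{i,y_i}$, we have
\begin{equation}\label{eq:density}
\ln P_u=\sum_{j<J}\Big(\ln c_j+\frac{\Phi_{j+1}(s^u_{j+1})-\Phi_j(s^u_j)}{\tau_j}\Big)+\frac{s^u_J(h)-\Phi_J(s^u_J)}{\tau_J}.
\end{equation}
Let $S_u=\frac{\partial}{\partial u}\ln P_u$, the derivative at a fixed transcript.

\begin{lemma}\label{lemma:score}
For all $u\in[0,1]$ and $p\ge1$,
\[
\|S_u\|_p\le\frac{LR}{\tau_0}+\frac{4C_0J(M+L\sqrt p)}{\lambda}.
\]
\end{lemma}

\begin{proof}
Let $V_j=\Ex_u[v(h)\mid\calF_j]$ for $0\le j\le J$, and let $V_{J+1}=v(h)$. We claim that $\frac\partial{\partial u}\Phi_j(s_j^u)=V_j$. For $j=J$ this is a direct computation. For $j<J$, differentiate the definition of $\Phi_j$ under the integral sign. This is allowed because, by induction, the derivative of the exponent is bounded by $\max|v|/\tau_j$. The result is the average of $V_{j+1}$ over $y_j$, which is $V_j$. Hence, by~\eqref{eq:density},
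\begin{equation}\label{eq:martingale}
S_u=\sum_{j=0}^J\frac{V_{j+1}-V_j}{\tau_j}.
\end{equation}

Both $V_0$ and $V_1$ lie between $\min v$ and $\max v$, so the term $j=0$ is at most $LR/\tau_0$ in absolute value.

For the other terms, extend $v$ to $\R^d$ by $\tilde v(y)=\min_{h'\in T}\{v(h')+N(y-h')\}$. The triangle inequality gives $|v(h)-\tilde v(y)|\le N(h-y)$ for all $h\in T$ and $y\in\R^d$. Fix $1\le j\le J$. Since $y_{j-1}$ is $\calF_j$-measurable, both $V_j-\tilde v(y_{j-1})$ and $V_{j+1}-\tilde v(y_{j-1})$ are conditional expectations of $v(h)-\tilde v(y_{j-1})$. Conditional expectation does not increase $L^p$ norms, so
\[
\|V_{j+1}-V_j\|_p\le2\,\|N(h-y_{j-1})\|_p\le2\sigma_{j-1}C_0(M+L\sqrt p).
\]
The last step uses Lemma~\ref{lemma:subgaussian} for the input $s_D+uv$, together with Fact~\ref{fact:talagrand}. Finally $\sigma_{j-1}/\tau_j=2/\lambda$, and there are $J$ such terms.
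\end{proof}

\subsubsection{Wrap-up}

\begin{proofof}{Theorem~\ref{theo:privacy}}
Let $p=\ln(e/\delta)$. By Lemma~\ref{lemma:score} and the choice of parameters, $\|S_u\|_p\le\eps/3\le\eps/e$ for all $u$. Fix a nonempty $E\subseteq T$ and let $a(u)=P_u(h\in E)>0$. By~\eqref{eq:martingale}, $S_u$ is uniformly bounded, so we may differentiate under the integral. H\"older's inequality gives
\[
a'(u)=\Ex_u[S_u\mathbf 1_{h\in E}]\le\frac\eps e\,a(u)^{1-1/p}.
\]
Therefore $a(1)^{1/p}\le a(0)^{1/p}+\eps/(ep)$. Let $b=\max\{a(0),e^{-p}\}$, so that $b^{1/p}\ge1/e$. Then
\[
a(1)\le b\,(1+\eps/p)^p\le e^\eps b\le e^\eps a(0)+e^{1-p}=e^\eps a(0)+\delta.\qedhere
\]
\end{proofof}

\begin{proofof}{Theorem~\ref{theo:main}}
Take $\tau_0$ and $\lambda$ equal to the bounds in Theorem~\ref{theo:privacy}, and apply Theorem~\ref{theo:utility}. The choice of $J$ gives $\tau_J\ln m\le\tau_0=6LR/\eps$. Considering two points at distance $R$ shows $R\le\sqrt{2\pi}\,w(T)$, so this term is $O(Lw(T)/\eps)$.
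\end{proofof}

\section{Proofs for Applications and the Lower Bound}

\subsection{Empirical Risk Minimization}

\begin{proofof}{Theorem~\ref{theo:erm}}
We may assume $w(\calH)>0$. Let $T$ be a maximal $\eta$-separated subset of $\calH$, where $\eta=w(\calH)/n$. Sudakov's inequality~\cite[Section 7.4]{Ver18} states that $\eta\sqrt{\ln|T|}=O(w(T))$. Since $w(T)\le w(\calH)$, we get $\ln|T|=O(n^2)$ and so $J=O(\log2n)$. The losses are $L$-Lipschitz, so restricting to $T$ raises the optimal empirical risk by at most $Lw(\calH)/n$. If $|T|=1$ we are done.

Otherwise let $s_D(h)=-\sum_i\ell(h;z_i)$. Replacing a record $z$ by $z'$ changes the scores by $\ell(\cdot;z)-\ell(\cdot;z')$. Adding the two seminorms shows that this function is $(2M,2L)$-regular. Apply Theorem~\ref{theo:main} and divide by $n$.
\end{proofof}

\subsection{Generalized Linear Models}

\begin{proofof}{Theorem~\ref{theo:glm}}
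Subtracting $\phi_b(0)$ does not change excess risks, so assume $\phi_b(0)=0$. By symmetrization and the Rademacher contraction principle~\cite{LT91}, the expected maximum over $\calH$ of the difference between empirical and population risk is $O(1/\sqrt n)$. The first bound now follows from Theorem~\ref{theo:erm} with $M=L=1$ and $w(\calH)\le\sqrt d$.

For the second bound we use a random projection, as in~\cite{ABGMU22}. Let $k=\lceil\eps n\rceil$, and let $A$ be a $k\times d$ matrix with independent $N(0,1/k)$ entries, drawn independently of the data. Let $\Pi$ be the projection onto the ball $B$ of radius $2$ in $\R^k$. Run the first algorithm, suitably rescaled, over $B$ with features $\Pi Ax$. If it returns $u$, output $A^\top u$. This is private for each $A$. For the projected problem, the expected excess population risk is $O\big(n^{-1/2}+\log^2(2n)\sqrt{k\log(1/\delta)}/\eps n\big)$.

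It remains to compare the two problems. For $\|x\|,\|h\|\le1$ we have $\Ex(\ip{Ax}{Ah}-\ip xh)^2\le2/k$. Also $\|Ax-\Pi Ax\|\le\big|\|Ax\|^2-\|x\|^2\big|$, so $\Ex\|Ax-\Pi Ax\|^2\le2/k$. On a fresh example, the prediction of $A^\top u$ differs from $\ip{\Pi Ax}u$ by at most $2\|Ax-\Pi Ax\|$. For the population minimizer $h^*\in\calH$, the point $\Pi Ah^*\in B$ satisfies
\[
|\ip{\Pi Ax}{\Pi Ah^*}-\ip x{h^*}|\le2\|Ax-\Pi Ax\|+\|Ax\|\,\|Ah^*-\Pi Ah^*\|+|\ip{Ax}{Ah^*}-\ip x{h^*}|.
\]
By Cauchy--Schwarz, each of these errors has expectation $O(1/\sqrt k)$. The losses are $1$-Lipschitz, so the claim follows.
\end{proofof}

\subsection{Neural Networks and Clustering}

\begin{proofof}{Corollary~\ref{cor:nets}}
Represent a network by $h=(ka,u_1,\dots,u_k)$. The predictions of two networks at $x$ differ by at most $\|a-a'\|_1+\max_i|\ip x{u_i-u_i'}|$. As a function of $h-h'$, this is a seminorm with $M\le1+\sqrt{2\ln2k}$ and $L\le2$. The parameter set has width at most $k\sqrt{2\ln2k}+k\sqrt d$. Apply Theorem~\ref{theo:erm}.

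For $k$-means, optimal centers $u_i$ can be taken in the unit ball. Represent them by $h=(u_i,\|u_i\|^2)_{i\le k}$. The cost of a point $x$ is
\[
\|x\|^2+\min_{i\le k}\big\langle(-2x,1),\,(u_i,\|u_i\|^2)\big\rangle,
\]
which is $(\sqrt{10\ln2k},\sqrt5)$-regular. The parameter set has width at most $k(\sqrt d+1)$. Apply Theorem~\ref{theo:erm} and multiply by $n$.
\end{proofof}

\subsection{The Lower Bound}

\begin{proofof}{Theorem~\ref{theo:lower}}
The proof takes direct sums of standard hard instances. We use group privacy: if $D$ and $D'$ differ in $t$ records, then $\Pr_D[E]\le e^{\eps t}(\Pr_{D'}[E]+\delta/\eps)$ for every output event $E$.

Fix a block size $b\le d$, and let $B=\lfloor d/b\rfloor$ and $a=B^{-1/2}$. For an absolute constant $c\in(0,1]$, the unit sphere of $\R^b$ contains a set $U$ of $2^k$ points at pairwise distance at least $1$, where $k=\max\{1,\lfloor cb\rfloor\}$. Let $T$ consist of the vectors $(au_1,\dots,au_B)$ with $u_i\in U$, padded with zeros. Then $\ln|T|\le d$. Scores are sums over records, and there is a null record that contributes zero.

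\paragraph*{The term $\sqrt{dr}$.} Take $b=r$ and identify $U$ with $\{0,1\}^k$. For each block $i$ and each $j\le k$, draw a uniformly random function $f_{ij}:\{0,1\}^{j-1}\to\{0,1\}$. A candidate \emph{passes} test $(i,j)$ if the $j$-th bit of $u_i$ equals $f_{ij}$ applied to the earlier bits. Some candidate passes all tests. For each test, the dataset has $t=\lceil1/\eps\rceil$ copies of a record that contributes $a$ to the candidates that pass. This contribution is $1$-Lipschitz in the Euclidean norm of block $i$, so it is $(\sqrt r,1)$-regular.

If the records of test $(i,j)$ are replaced by null records, the output is independent of $f_{ij}$ and fails the test with probability $1/2$. Since $\eps t\le2$, on the original dataset it fails with probability at least $e^{-2}/2-\delta/\eps\ge1/20$. The expected gap is thus at least $Bk\,at/20=\Omega(\sqrt{dr}/\eps)$.

\paragraph*{The term with $\delta$.} Take $b=\min\{d,\lfloor\ln(\eps/\delta)\rfloor\}$, so that $\delta/\eps\le2^{-k}$. If $k<8$, then $b=O(1)$ and the first bound suffices. Otherwise let $t=\lfloor(k-2)\ln2/\eps\rfloor=\Omega(b/\eps)$. For each block draw $u_i^*\in U$ uniformly, and include $t$ copies of a record that contributes $a\ip{u_i^*}{u_i}$. This contribution is linear and $(1,1)$-regular. Comparing with null records as before,
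\[
\Pr[u_i=u_i^*]\le e^{\eps t}(2^{-k}+\delta/\eps)\le1/2.
\]
If $u_i\ne u_i^*$, then $\ip{u_i^*}{u_i}\le1/2$. So the expected gap is at least $B\,at/4=\Omega(\sqrt{db}/\eps)$.

Both instances have Gaussian sensitivity $(2\sqrt r,2)$, and we take the one with the larger bound.
\end{proofof}

\section{Selection from Online Prediction}

In this section, we prove Theorem~\ref{theo:online}. The argument is independent of the previous sections.

\begin{reminder}{Theorem~\ref{theo:online}}
Suppose there are finitely many datasets and the scores have sensitivity $1$. Let $t=\lceil800\ln(2m)/\eps\delta\rceil$ and $\alpha\ge0$. There is an $(\eps,\delta)$-DP algorithm whose gap is, with probability one, at most $G:=\frac8\eps\ln(2t\,\calN(\alpha,t))+\alpha t$.
\end{reminder}

Write $\gamma_h(D)$ for the gap of $h$ on $D$, and let $A_h=\{D:\gamma_h(D)\le G\}$. Note that $\gamma_h$ changes by at most $2$ between neighbors. We show that every reversible walk on datasets can be slightly biased so that it is nearly trapped in some $A_h$. A minimax argument then produces the mechanism. The comparison of a walk with its time reversal is the fluctuation relation of Crooks~\cite{Cro99}, and the sum in~\eqref{eq:shtarkov} below is a Shtarkov sum~\cite{Sht87}.

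\subsection{Trapping a Walk}

\begin{lemma}\label{lemma:trap}
Let $\omega$ be a symmetric probability distribution on ordered pairs of neighbors, with marginal $\mu$. There are $h\in T$ and a nonzero function $f\ge0$ supported on $A_h$ such that
\[
\sum_{D,D'}\omega(D,D')\big(f(D)-e^{\eps/2}f(D')\big)_+\le\frac\delta{20}\sum_D\mu(D)f(D).
\]
\end{lemma}

\begin{proof}
We work on the support of $\mu$. Let $\eta=\eps/8$ and $\varsigma(x)=1/(1+e^{-x})$. For each $h$ define a Markov chain $Q_h$. From $D$, it proposes $D'$ with probability $\omega(D,D')/\mu(D)$, and accepts with probability $\varsigma(\eta(\gamma_h(D)-\gamma_h(D')))\ge1/4$. This chain is reversible with respect to $\pi_h=\mu e^{-\eta\gamma_h}$.

A \emph{history} $H$ records a starting point, $k$ proposals, and which of them were accepted. Let $H_0$ and $H_k$ be its first and last states, and $Q_h(H)$ its probability given $H_0$. Its reversal $\overline H$ starts at $H_k$ and lists the steps backwards, with accepted moves inverted and rejected proposals unchanged. Reversal is a bijection, and
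\[
\pi_h(H_0)\,Q_h(H)=\pi_h(H_k)\,Q_h(\overline H).
\]
Draw $H_0\sim\mu$, let $h$ be a fixed maximizer of $s_{H_0}$, and run $Q_h$. Then $\pi_h(H_0)=\mu(H_0)$. So for each $k\le t$,
\begin{equation}\label{eq:shtarkov}
\Pr[\gamma_h(H_k)>G]\le e^{-\eta G}\sum_H\mu(H_0)\max_{h'\in T}Q_{h'}(H).
\end{equation}

To bound the sum, note that $\gamma_h(D)-\gamma_h(D')=v(h)+\max s_D-\max s_{D'}$, where $v=s_{D'}-s_D\in K$. Each predictor $E$ therefore defines a process $Q_E$, which proposes in the same way and uses its prediction in place of $v(h)$. The functions $\ln\varsigma$ and $\ln(1-\varsigma)$ are $1$-Lipschitz. Hence for every $H$ and $h'$, one of the $\calN(\alpha,t)$ predictors has $Q_{h'}(H)\le e^{\eta\alpha t}Q_E(H)$. Each $\mu(H_0)Q_E(H)$ sums to one, so~\eqref{eq:shtarkov} is at most $e^{-\eta G+\eta\alpha t}\calN(\alpha,t)=1/(2t)$.

By a union bound, the walk stays in $A_h$ for $t$ steps with probability at least $1/2$. Fix a candidate $h$ that contributes at least $1/(2m)$ to this probability. Let $\widetilde Q$ be the restriction of $Q_h$ to $A_h$, and let $\rho$ be its spectral radius. Since $\widetilde Q$ is self-adjoint in $L^2(\pi_h)$ and $\pi_h$ has mass at most one,
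\[
\frac1{2m}\le\ip{\mathbf 1}{\widetilde Q^t\mathbf 1}_{\pi_h}\le\rho^t,\qquad\text{so}\qquad1-\rho\le\frac{\ln2m}t.
\]
Let $\psi\ge0$ be a Perron eigenvector of $\widetilde Q$, extended by zero, and let $f=\psi^2e^{-\eta\gamma_h}$. The Dirichlet form of $\psi$ is
\[
\frac12\sum_{D,D'}\pi_h(D)Q_h(D,D')\big(\psi(D)-\psi(D')\big)^2=(1-\rho)\sum_D\mu(D)f(D).
\]
For $c>1$ we have $x^2-cy^2\le\frac c{c-1}(x-y)^2$. Taking $c=e^{\eps/2-2\eta}=e^{\eps/4}$ gives, for neighbors $D,D'$,
\[
f(D)-e^{\eps/2}f(D')\le e^{-\eta\gamma_h(D)}\big(\psi(D)^2-c\,\psi(D')^2\big)\le\frac5\eps\,e^{-\eta\gamma_h(D)}\big(\psi(D)-\psi(D')\big)^2.
\]
Finally, $\omega(D,D')e^{-\eta\gamma_h(D)}\le4\pi_h(D)Q_h(D,D')$. So the left side of the lemma is at most $\frac{40\ln2m}{\eps t}\sum_D\mu(D)f(D)$, and the choice of $t$ finishes the proof.
\end{proof}

\subsection{From Traps to a Mechanism}

\begin{proofof}{Theorem~\ref{theo:online}}
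Connected components of the neighbor graph can be treated separately, so assume it is connected and has an edge. Let $\delta'=\delta/20$. Consider probability distributions $F$ on the pairs $(D,h)$ with $D\in A_h$. Put
\[
Z(D)=\sum_hF(D,h),\qquad X(D,D')=\sum_h\big(F(D,h)-e^{\eps/2}F(D',h)\big)_+.
\]
The payoff $\sum\omega(D,D')\big(X(D,D')-\delta'Z(D)\big)$ is convex in $F$ and linear in $\omega$. By Lemma~\ref{lemma:trap}, for each symmetric $\omega$ some $F$ makes it nonpositive. By the minimax theorem, a single $F$ does so for all $\omega$. For this $F$ and all neighbors $D,D'$,
\[
X(D,D')\le\delta'\big(Z(D)+Z(D')\big).
\]
Since $Z(D)\le e^{\eps/2}Z(D')+X(D,D')$, it follows that $Z(D)\le e^{\eps/2}(1+3\delta')Z(D')\le2Z(D')$. By connectivity, $Z$ is positive everywhere.

On input $D$, output $h$ with probability $F(D,h)/Z(D)$. The gap is always at most $G$. For $E\subseteq T$,
\[
\frac{F(D,E)}{Z(D)}\le e^{\eps/2}\,\frac{Z(D')}{Z(D)}\cdot\frac{F(D',E)}{Z(D')}+3\delta'\le e^\eps\,\frac{F(D',E)}{Z(D')}+(3e+3)\delta'.
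\]
Since $(3e+3)\delta'\le\delta$, the algorithm is $(\eps,\delta)$-DP.
\end{proofof}

\end{document}
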